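# Finite Affine Rank Criteria and Their Order for Controllability/Observability of an NDS with Descriptor Form Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A well-posed and regular networked dynamic system (NDS) with descriptor form subsystems is known to be completely observable exactly when certain matrices, affine in its connections and parameters, have full column rank. Infinitely many matrices are involved once a subsystem has a positive right Kronecker index. This paper replaces the infinite family by one affine matrix and asks how many columns are unavoidable. An explicit integer $\kappa/\nu$ is obtained from the subsystems. Suppose that the NDS has known parameters, unrestricted connections and one scalar output, that it can be made observable, and that at least two subsystems have a positive index. Then every finite affine rank criterion contains a matrix with at least $\kappa/\nu$ columns. The criterion constructed here needs fewer than twice this number, and attains it exactly when the subsystems are left invertible. For regular subsystems and any number of outputs, a lower bound of the same form is given in terms of the unmeasured controllable state space subsystems. A quadratic lower bound is proved for a chain. The construction extends to subsystems parametrized by generalized linear fractional transformations.

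## I. Introduction

In the design of a networked dynamic system (NDS), the subsystems are often chosen before their connections. An observability criterion is then most useful if the subsystem data can be processed once, and if the subsystem connection matrix (SCM) enters the result in a simple way.

Rank conditions that are affine in the SCM were obtained in [2] under a normal rank assumption. This assumption was removed in [3]. In [1], Zhou established such conditions for descriptor form subsystems whose matrices are generalized linear fractional transformations (GLFTs) of their parameters. The removal has a cost. If a subsystem pencil has a positive right Kronecker index, the rank must be examined at every complex frequency, so the SCM faces infinitely many constraints. This happens whenever a controllable dynamic subsystem carries no sensor. Related work includes structural conditions [4], coprimeness conditions for heterogeneous networks [5], and the reduction of a network of identical scalar agents to its connection matrix [5], [6].

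Eliminating the frequency is a classical subject. Generalized Sylvester matrices decide whether a polynomial matrix loses rank [7]. In geometric terms they are determinantal formulas for the Chow form of a rational normal scroll [8]–[10]. For $\zeta$ right Kronecker indices with sum $D$, they give an affine test with $(\zeta+1)D$ columns. Those formulas treat all polynomial coefficients as variables. In an NDS only the SCM varies, and the question is how small a test can be *for the given subsystems*. We know of no earlier answer to this question.

This paper attaches integers $\kappa$, $\bar\kappa$ and $\nu$ to the subsystems, with $\kappa\le\bar\kappa<2\kappa$, and proves the following for well-posed and regular NDSs.

- The infinite family of [1] can be replaced by one affine matrix with at most $\bar\kappa/\nu$ columns. For left invertible subsystems, $\kappa/\nu$ columns suffice.
- Suppose that the NDS has one scalar output and an unrestricted SCM, that it can be made observable, and that at least two subsystems have a positive index. Then no finite family of affine matrices, each with fewer than $\kappa/\nu$ columns, decides observability through its ranks. Theorem 2 also gives a version for several outputs.
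- A chain of $2k+1$ integrators measured at its middle node already requires $k^2$ columns.

The two Sylvester type maps from which the construction starts belong to the theory in [7]–[10], and are not claimed as new. Bounding the size of a determinant by its degree is also standard, and our change of frequency variable extends the idea of [6]. The contributions are the reduced criteria, the degree computation for given subsystems, and the proof that the two meet.

Section II gives the model and some preliminary results. Section III constructs the criterion, and Section IV studies the least possible order. Subsystem parameters are treated in Section V, examples in Section VI, and remaining questions in Section VII. The longer proofs are in the appendix.

FCR means full column rank. The symbols ${\rm col}$ and ${\rm diag}$ denote vertical and block diagonal stacking. $\mathbb P$ is the complex projective line, with points $p=(\alpha:\beta)$ and $\lambda=\alpha/\beta$. A property is generic if it holds outside a proper algebraic subset.

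## II. System Description and Preliminary Results

The NDS $\Sigma$ has $N$ subsystems. External inputs do not affect observability and are omitted. The $i$-th subsystem is

$$
\begin{bmatrix}E(i)\,\delta(x(t,i))\\ z(t,i)\\ y(t,i)\end{bmatrix}=
\begin{bmatrix}A_{xx}(i)&A_{xv}(i)\\ A_{zx}(i)&A_{zv}(i)\\ C_x(i)&C_v(i)\end{bmatrix}
\begin{bmatrix}x(t,i)\\ v(t,i)\end{bmatrix}. \tag{1}
$$

Here $\delta$ is the derivative or the forward shift, all matrices are real, and $E(i)$ is square. A subsystem without external output $y$ is called *unmeasured*. Dropping the index $i$ means stacking vectors and forming block diagonal matrices. The connections are $v=\Phi z$, and $M_v$ is the dimension of $v$.

A real SCM $\Phi$ is called *admissible* if the NDS is well-posed and regular. By [1], this means that $I-\Phi A_{zv}$ is invertible and that

$$
\Theta(\lambda)=\begin{bmatrix}\lambda E-A_{xx}&-A_{xv}\\ -\Phi A_{zx}&I-\Phi A_{zv}\end{bmatrix}
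$$

is invertible for some $\lambda$.

For $p\in\mathbb P$, let $\mathcal N_i(p)$ be the space of vectors ${\rm col}\{x,v\}$ with

$$
\alpha E(i)x=\beta\,[A_{xx}(i)x+A_{xv}(i)v],\qquad C_x(i)x+C_v(i)v=0. \tag{2}
$$

The Kronecker canonical form provides a real minimal polynomial basis $\Upsilon_i(\lambda)$ of the solutions of (2) [12]. Its column degrees are the right Kronecker indices of the subsystem. Let $\zeta_i$ be their number and $D_i$ their sum. List the indices of all subsystems as $\epsilon_1,\dots,\epsilon_\zeta$, and put $D=\sum_j\epsilon_j$. Define

$$
\Omega={\rm diag}\{[\,0\ \ I\,]\Upsilon_i\},\qquad 
\Gamma={\rm diag}\{[A_{zx}(i)\ \ A_{zv}(i)]\Upsilon_i\}.
$$

The $j$-th column of these matrices is always homogenized to degree $\epsilon_j$, even if its actual degree is lower. This defines their ranks at every $p\in\mathbb P$. A matrix that is of FCR at every $p$ is called *zero-free*. If $D>0$, a zero-free matrix with these column degrees has more than $\zeta$ rows, because a binary form of degree $D$ has a root.

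Each $\Upsilon_i$ is zero-free, and it spans $\mathcal N_i(p)$ outside a finite set $\Lambda_i$. Put $\Lambda=\bigcup_i\Lambda_i$. Define $X(p)$ and $Y(p)$ in the same way as $\Omega$ and $\Gamma$, using a basis of $\mathcal N_i(p)$ in place of $\Upsilon_i$. When infinity is treated as one more frequency, Theorems 2 and 3 of [1] take the following form.

**Lemma 1** ([1]). For an admissible $\Phi$, the NDS is completely observable if and only if

- (O1) $X(p)-\Phi Y(p)$ is of FCR for each $p\in\Lambda$;
- (O2) $\Omega-\Phi\Gamma$ is zero-free.

Condition (O2) is the infinite family. Its possible replacements are measured as follows.

**Definition 1.** An *affine rank criterion* is a finite list of complex matrices, affine in $\Phi$, whose ranks determine for every admissible $\Phi$ whether the NDS is completely observable. Its *order* is the largest number of columns in the list. The least order is denoted by $c(\Sigma)$.

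The matrices may depend on the subsystems in any way. Neither their number nor the rule applied to their ranks is restricted.

**Lemma 2.** Let $T(\Phi)=T_0-T_1(\Phi)$ be a linear map $\mathcal A\to\mathcal B$. Suppose that every $T_1(\Phi)$ takes its values in a fixed subspace $\mathcal B_0$. Then $T(\Phi)$ is onto if and only if $T_0\mathcal A+\mathcal B_0=\mathcal B$ and $T(\Phi)$ maps $T_0^{-1}(\mathcal B_0)$ onto $\mathcal B_0$.

**Proof.** The maps $T(\Phi)$ and $T_0$ agree modulo $\mathcal B_0$. They therefore induce the same map to $\mathcal B/\mathcal B_0$, and $\mathcal B_0$ has the same preimage under both. ◇

**Lemma 3.** (i) If ${\rm col}\{X,Y\}$ is of FCR and $X$ has at least as many rows as columns, then $X-\Phi Y$ is of FCR for generic $\Phi$.

(ii) If ${\rm col}\{\Omega,\Gamma\}$ is zero-free and $\Omega$ has more rows than columns, then $\Omega-\Phi\Gamma$ is zero-free for generic $\Phi$.

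**Proof.** Let $X$ or $\Omega$ be $m\times n$. For fixed $p$ and $\xi\ne0$, the matrices $\Phi$ for which $\xi$ is a null vector form an empty set or an affine space of codimension $m$. The directions $[\xi]$ form a variety of dimension $n-1$, and the pairs $(p,[\xi])$ form one of dimension $n$. The relevant dimension is less than $m$ in each case. ◇

**Lemma 4.** Let $\mathcal F$ be a real affine family of SCMs that contains an admissible, completely observable member. Let $\mathcal Z$ be an irreducible subvariety of its complexification in which the admissible unobservable members are Zariski dense. If an affine rank criterion of order $c$ is valid on $\mathcal F$, then a nonzero polynomial of degree at most $c$ on $\mathcal F$ vanishes on $\mathcal Z$.

**Proof.** In each matrix choose a minor of the largest size that is not identically zero on $\mathcal F$, taking 1 for a zero matrix. Let $m$ be the product of these minors. All members with $m\neq0$ give the same ranks. One of them is admissible and completely observable, since such members form a nonempty open set. Hence $m$ vanishes at every admissible unobservable member, and so on $\mathcal Z$. By irreducibility, one of the minors vanishes on $\mathcal Z$. ◇

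## III. A Finite Criterion for NDS Observability

If $D=0$, (O2) is already a single constant test. If $\Gamma=0$, it does not involve $\Phi$. If ${\rm col}\{\Omega,\Gamma\}$ is not zero-free, it never holds. These trivial cases are excluded in this section. The following invariants are needed.

- $r$ is the normal rank of $\Gamma$.
- $\sigma$ is the sum of the column degrees of a minimal polynomial basis for the column space of $\Gamma$ over $\mathbb R(\lambda)$.
- $d_k$, $1\le k\le r$, is the degree of the greatest common divisor of the $k\times k$ minors of $\Gamma$, regarded as binary forms. Zeros at infinity are thus counted.

Define

$$
\bar\kappa=rD+\sigma,\qquad \kappa=rD+\sigma-\sum_{k=1}^{r-1}d_k. \tag{3}
$$

The local Smith forms of $\Gamma$ give $d_k\le (k/r)d_r$, and clearly $d_r\le D$. Therefore

$$
\kappa\ge\tfrac12(r+1)D,\qquad \kappa\le\bar\kappa<2\kappa. \tag{4}
$$

We have $r=\zeta$ exactly when every subsystem is *left invertible*. This means that, at a generic frequency, its equations with $y=0$ and $z=0$ force $x=0$ and $v=0$.

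The ratios of the maximal minors of ${\rm col}\{\Omega,\Gamma\}$ generate over $\mathbb R$ a subfield of $\mathbb R(\lambda)$. It is larger than $\mathbb R$, since these minors are forms of degree $D$ with no common root. By Lüroth's theorem it equals $\mathbb R(h)$ for some rational function $h$. Put

$$
\nu=\deg h .
$$

**Lemma 5.** There are real block diagonal polynomial matrices $\tilde\Omega$ and $\tilde\Gamma$, with ${\rm col}\{\tilde\Omega,\tilde\Gamma\}$ zero-free, whose stacked column span at $h(p)$ equals that of ${\rm col}\{\Omega,\Gamma\}$ at $p$, for every $p$. They have the same $\zeta$ and $r$, their Lüroth degree is 1, and their invariants $D_i,\sigma,d_k,\kappa,\bar\kappa$ are the original ones divided by $\nu$. Moreover, (O2) holds if and only if $\tilde\Omega-\Phi\tilde\Gamma$ is zero-free.

For a polynomial matrix $R$ with column degrees at most $\epsilon_1,\dots,\epsilon_\zeta$, consider the linear maps

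$$
\mathcal T_1(R):\ q\mapsto qR,\qquad 
\mathcal T_2(R):\ (\ell_a)_a\mapsto\sum_a\ell_a\cdot(R\xi)_a . \tag{5}
$$

In $\mathcal T_1$, $q$ is a row of polynomials of degree less than $D$. The target consists of the rows whose $j$-th entry has degree less than $D+\epsilon_j$.

In $\mathcal T_2$, $\xi$ is a column of $\zeta$ indeterminates. For each row $a$ of $R$, $\ell_a$ is a linear form in $\xi$ whose $j$-th coefficient is a polynomial of degree less than $\epsilon_j$. The target consists of the quadratic forms whose coefficient of $\xi_j\xi_k$ has degree less than $\epsilon_j+\epsilon_k$. Both targets have dimension $(\zeta+1)D$.

**Theorem 1.** There is a real matrix $T(\Phi)$, affine in $\Phi$ and with at most $\bar\kappa/\nu$ columns, that is of FCR if and only if (O2) holds. If the subsystems are left invertible, it can be chosen with at most $\kappa/\nu$ columns. Together with (O1), it forms an affine rank criterion.

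The proof is given in the appendix. The matrix is obtained by applying Lemma 2 to $\mathcal T_s(\tilde\Omega-\Phi\tilde\Gamma)$, with $\mathcal B_0$ the range of $\mathcal T_s(\tilde\Gamma)$, and transposing. One takes $s=1$ in general and $s=2$ for left invertible subsystems.

The spaces in this reduction split over individual subsystems for $s=1$, and over pairs of subsystems for $s=2$. Apart from the sum $D$, only the computation of $h$ involves all subsystems together. If that step is omitted, the bounds become $\bar\kappa$ and $\kappa$.

## IV. The Least Order of an Affine Rank Criterion

For a set $\mathcal I$ of subsystems, a subscript $\mathcal I$ marks the quantities formed from these subsystems alone.

**Theorem 2.** Assume that some admissible SCM makes the NDS completely observable. Let $\mathcal I$ contain at least two subsystems with $D_i>0$, and assume one of the following.

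- (a) The NDS has one scalar external output, and $\mathcal I$ contains all subsystems.
- (b) Every pencil $\lambda E(i)-A_{xx}(i)$ is regular. Every subsystem in $\mathcal I$ is unmeasured, has an invertible $E(i)$, and is controllable from its internal input.

Then $c(\Sigma)\ge\kappa_{\mathcal I}/\nu_{\mathcal I}$.

The proof is in the appendix. It finds, within an affine family of SCMs, an irreducible hypersurface of unobservable networks, and bounds its degree from below. Combining Theorems 1 and 2 gives the main result.

**Theorem 3.** Under the assumptions of Theorem 2(a),

$$
\frac\kappa\nu\le c(\Sigma)\le\frac{\bar\kappa}\nu<\frac{2\kappa}\nu .
$$

If the subsystems are also left invertible, then

$$
c(\Sigma)=\frac{\kappa}{\nu}=\frac1\nu\Big[(\zeta+1)D-\sum_{k=1}^{\zeta}d_k\Big]. \tag{6}
$$

Equation (6) also holds under the assumptions of Theorem 2(b), provided that the subsystems are left invertible, $\zeta_i=0$ for $i\notin\mathcal I$, and either $\Lambda$ is empty or $\kappa/\nu\ge M_v$.

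**Proof.** When $r=\zeta$ we have $\sigma=D-d_\zeta$, which gives the second equality in (6). It remains to bound the sizes of the tests (O1). Each has at most $M_v$ columns, since some SCM satisfies it. This settles case (b), in which $\kappa_{\mathcal I}=\kappa$ and $\nu_{\mathcal I}=\nu$.

In case (a), Step 1 of the proof of Theorem 2 gives $M_v=\zeta+1$ and $r\ge1$. The space $\bigoplus_i\mathcal N_i(p)$ thus exceeds the span of the $\Upsilon_i(p)$ by at most one dimension, so ${\rm rank}\,Y(p)\le r+1$. Lemma 2, applied to the transpose, reduces each test (O1) to at most $r+1$ columns. Lemma 5 gives $D/\nu\ge2$, and (4) then gives $r+1\le\kappa/\nu$. ◇

For scalar agents the optimum can be read from the transfer functions.

**Corollary 1.** Consider $N$ minimal single-input single-output state space agents, with nonconstant transfer functions $g_i$ from $v$ to $z$. Suppose that $y=z$ for at least one agent, and that all other agents, numbered $1,\dots,\zeta$, are unmeasured. Assume $\zeta(\zeta+1)/2\ge N$. Then

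$$
c(\Sigma)=\frac1\nu\Big[\zeta\sum_{i=1}^{\zeta}\deg g_i-\sum_{1\le i<k\le\zeta}c_{ik}\Big].
$$

Here $c_{ik}$ counts the common zeros of $g_i$ and $g_k$ on $\mathbb P$ with multiplicity, and $\nu=[\mathbb R(\lambda):\mathbb R(g_1,\dots,g_\zeta)]$.

**Proof.** By minimality, each $\mathcal N_i(p)$ has dimension at most one, and $(v,z)$ determines its elements. Measured agents have $\zeta_i=0$. By Lemma 3, a generic SCM makes the NDS completely observable.

Up to zero rows, $\Gamma$ is the diagonal matrix of the homogenized numerators. Hence $r=\zeta$, $\sigma=0$ and $\sum_{k<\zeta}d_k=\sum_{i<k}c_{ik}$. Since $D/\nu\ge\zeta$, (4) gives $\kappa/\nu\ge N$. The hypothesis forces $\zeta\ge2$, so Theorem 3 applies. ◇

These bounds concern unrestricted SCMs. The next result shows that sparsity alone does not remove the quadratic growth.

**Theorem 4.** Let $2k+1$ scalar subsystems satisfy $\delta(x)=v$ and $z=x$, with only the state of the middle one measured. Every affine rank criterion that is valid for symmetric tridiagonal SCMs has order at least $k^2$.

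Complete controllability of an NDS is complete observability of the transposed NDS, whose SCM is $\Phi^T$ [1]. All the above results therefore apply to controllability, with their hypotheses imposed on the transposed subsystems.

## V. Dependence on Subsystem Parameters

As in [1], suppose that

$$
\begin{aligned}
{\rm col}\{E,A_{xx},A_{zx},C_x\}&={\rm col}\{E^0,A^0_{xx},A^0_{zx},C^0_x\}+{\rm col}\{F_1,F_2,F_3,F_4\}(M_1-P_1H_1)^{-1}P_1G_1,\\
{\rm col}\{A_{xv},A_{zv},C_v\}&={\rm col}\{A^0_{xv},A^0_{zv},C^0_v\}+{\rm col}\{J_1,J_2,J_3\}(M_2-P_2H_2)^{-1}P_2G_2 .
\end{aligned}
$$

All named matrices are block diagonal over the subsystems, and only $P_1$ and $P_2$ contain parameters. Following the proof of Theorem 4 in [1], introduce

$$
\eta_1=(M_1-P_1H_1)^{-1}P_1G_1x,\qquad \eta_2=(M_2-P_2H_2)^{-1}P_2G_2v .
$$

Equations (2) become the parameter free equations

$$
\begin{aligned}
\alpha(E^0x+F_1\eta_1)&=\beta(A^0_{xx}x+A^0_{xv}v+F_2\eta_1+J_1\eta_2),\\
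0&=C_x^0x+C_v^0v+F_4\eta_1+J_3\eta_2 .
\end{aligned}\tag{7}
$$

The definitions of $\eta_1$ and $\eta_2$, together with $v=\Phi z$, are equivalent to $\hat v=\Delta\hat z$, where

$$
\begin{aligned}
\Delta&={\rm diag}\{P_1,P_2,\Phi\},\qquad \hat v={\rm col}\{M_1\eta_1,\ M_2\eta_2,\ v\},\\
\hat z&={\rm col}\{G_1x+H_1\eta_1,\ \ G_2v+H_2\eta_2,\ \ A^0_{zx}x+A^0_{zv}v+F_3\eta_1+J_2\eta_2\}.
\end{aligned}
$$

Form $\Lambda,X,Y,\Omega,\Gamma$ and their invariants from (7), with $\hat v$ and $\hat z$ in the roles of $v$ and $z$.

**Corollary 2.** Exclude the trivial cases listed in Section III. There is a matrix $T(\Delta)$, jointly affine in $P_1,P_2,\Phi$, with at most $\bar\kappa/\nu$ columns (at most $\kappa/\nu$ if $r=\zeta$), that has the following property. Whenever the two GLFT inverses exist and $\Phi$ is admissible, the NDS is completely observable if and only if $T(\Delta)$ and the finitely many matrices $X(p)-\Delta Y(p)$, $p\in\Lambda$, are of FCR.

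**Proof.** The solutions of (7) with $\hat v=\Delta\hat z$ correspond bijectively to those of (2) with $v=\Phi z$. Hence Lemma 1 holds with $\Delta$ in place of $\Phi$. The proof of Theorem 1 uses only the polynomial matrices $\Omega$ and $\Gamma$. ◇

Parameters may be repeated or otherwise dependent. No optimality is asserted for this structured $\Delta$.

## VI. Some Examples

*Two first order agents.* Take $g_1=1/\lambda$, a second unmeasured agent $g_2$, and a static sensor $y=v_3$. For the $3\times2$ SCM $[\phi_{ij}]$, put

$$
z_1=\phi_{32},\qquad z_2=-\phi_{31},\qquad v_i=\phi_{i1}z_1+\phi_{i2}z_2\quad(i=1,2).
$$

Eliminating $\lambda$ from $z_i=g_iv_i$ gives the equation of the unobservable networks.

- For $g_2=(\lambda-1)/\lambda$ it is the quartic $v_1v_2-v_1z_2-v_2z_1=0$.
- For $g_2=1/(\lambda+1)$ it is the cubic $v_2z_1-v_1z_2-z_1z_2=0$.

Equation (6) gives $c(\Sigma)=4$ and $c(\Sigma)=3$. The difference is the common zero at infinity.

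*Many agents.* In Corollary 1, take one measured agent and 100 unmeasured agents of order three. The generalized Sylvester matrix has 30300 columns. If the agents have relative degree one and no two share a finite zero, the least order is 25050. If they are identical, then $\nu=3$ and the least order is 5050.

*The circuit of [1].* Section V of [1] reduces observability of a resistor–capacitor network to a pencil $\lambda\Omega_1+\Omega_0-\Phi\Gamma$ being of FCR at all $\lambda$. It has one column for each of the $n$ subsystems with $R_{i,13}R_{i,24}=R_{i,23}R_{i,14}$. Here $\Gamma$ is constant, and $\Gamma$ and $\Omega_1$ are of FCR. Thus $\zeta=D=r=n$, $\sigma=0$, $d_k=k$ and $\kappa=n(n+1)/2$.

The transpose of $\mathcal T_2$ sends a pair of symmetric matrices $(Z,Z')$ to $(\Omega_0-\Phi\Gamma)Z+\Omega_1Z'$. Choose an invertible $Q$ with $Q\Omega_1={\rm col}\{I,0\}$, and write $Q(\Omega_0-\Phi\Gamma)={\rm col}\{A(\Phi),C(\Phi)\}$. The circuit is completely observable exactly when

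$$
A(\Phi)Z=ZA(\Phi)^T,\qquad C(\Phi)Z=0
$$

has no nonzero symmetric solution $Z$. This is one affine test in $n(n+1)/2$ unknowns.

## VII. Concluding Remarks

The infinitely many rank constraints of [1] have been replaced by one affine constraint. Under the hypotheses of Theorem 3, the resulting criterion has the least possible order for left invertible subsystems. For one output, it is within a factor of two of the least order without left invertibility.

The exact order has not been determined when $r<\zeta$ and $\kappa<\bar\kappa$, for general placements of several sensors, or for a prescribed topology. The lower bounds concern criteria that keep the SCM as an affine variable. They do not bound the cost of testing one numerically given network.

## Appendix: Proofs of the Technical Results

The following standard facts about sheaves on $\mathbb P$ are used [13]. Write $\mathcal O$ for the structure sheaf and $\mathcal G(n)=\mathcal G\otimes\mathcal O(n)$.

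- Coherent subsheaves of vector bundles are vector bundles, and every vector bundle is a sum of bundles $\mathcal O(n)$.
- $H^1$ vanishes on every quasi-coherent quotient of a direct sum of bundles $\mathcal O(n)$ with $n\ge-1$.
- If a bundle $\mathcal G$ is generated by global sections, then $\dim H^0(\mathcal G(n))=\deg\mathcal G+(n+1)\,{\rm rank}\,\mathcal G$ for $n\ge-1$.

Put $\mathcal V=\bigoplus_j\mathcal O(\epsilon_j)$. The rows of a matrix $R$ as in (5) are global sections of $\mathcal V$. They generate $\mathcal V$ exactly when $R$ is zero-free.

Let $\mathcal W\subset\mathcal V$ be generated by the rows of $\Gamma$. Its dual is the subbundle of a trivial bundle determined by the column space of $\Gamma$. So $\mathcal W$ has rank $r$ and degree $\sigma$. Let $\bar{\mathcal W}$ be the rank $r$ subbundle of $\mathcal V$ that contains $\mathcal W$.

At a point $p$ with local coordinate $s$, the Smith form gives a frame $e_1,\dots,e_r$ of $\bar{\mathcal W}$ such that the $s^{\mu_j}e_j$ form a frame of $\mathcal W$, with $\mu_1\le\dots\le\mu_r$. Writing $m_k(p)=\mu_1+\dots+\mu_k$, we have

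$$
d_k=\sum_pm_k(p),\qquad \deg\bar{\mathcal W}=\sigma+d_r. \tag{a.1}
$$

**Proof of Lemma 5.** For each subsystem, take the reduced column echelon basis of its block of ${\rm col}\{\Omega,\Gamma\}$. The entries are, up to sign, ratios of maximal minors of the whole matrix. They are therefore rational functions of $h$. Regard $h$ as a new variable, and take a minimal polynomial basis of each resulting column space. This defines ${\rm col}\{\tilde\Omega,\tilde\Gamma\}$. It is zero-free, and the ratios of its maximal minors generate the whole field $\mathbb R(h)$.

The two column spans agree for generic $p$, and by continuity for all $p$. Since $h:\mathbb P\to\mathbb P$ is onto, the two versions of (O2) are equivalent.

The column span bundles are pulled back by $h$, which multiplies their degrees $D_i$ and $\sigma$ by $\nu$. Locally, $\Gamma$ and $\tilde\Gamma\circ h$ differ by an invertible right factor. Hence the orders $m_k$ are multiplied by the ramification indices of $h$. These sum to $\nu$ over each fibre, so $d_k=\nu\tilde d_k$. ◇

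**Proof of Theorem 1.** We first verify that each map in (5) is onto exactly when $R$ is zero-free. Let $R$ have rows $\rho_1,\dots,\rho_m$.

Suppose that $R$ is zero-free. The kernel of $\mathcal O^m\to\mathcal V$ is $\bigoplus\mathcal O(-n_j)$, with $n_j\ge0$ and $\sum n_j=D$. Its twist by $D-1$ has no $H^1$. So $H^0(\mathcal O(D-1))^m\to H^0(\mathcal V(D-1))$ is onto, and this map is $\mathcal T_1(R)$.

The multiplication map $\mathcal O^m\otimes\mathcal V\to{\rm Sym}^2\mathcal V$ is also onto. Its kernel is the image of $\wedge^2\mathcal O^m$ under

$$
u_a\wedge u_b\mapsto u_a\otimes\rho_b-u_b\otimes\rho_a ,
$$

where the $u_a$ form a frame of $\mathcal O^m$. To see this, choose a local frame in which $\rho_1,\dots,\rho_\zeta$ form a frame of $\mathcal V$ and the other $\rho_a$ vanish. The kernel is thus globally generated, and its twist by $-1$ has no $H^1$. So $H^0(\mathcal V(-1))^m\to H^0(({\rm Sym}^2\mathcal V)(-1))$ is onto, and this map is $\mathcal T_2(R)$.

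Conversely, suppose that $R(p)w=0$ with $w\ne0$. Evaluation at $(p,w)$ is a nonzero functional that annihilates the range of $\mathcal T_1(R)$. The same holds for $\mathcal T_2(R)$ if $w_j\neq0$ for some $j$ with $\epsilon_j>0$. Otherwise every $\ell_a$ also vanishes at $w$, so every form in the range has zero $\xi$-gradient at $(p,w)$. A suitable multiple of $\xi_j\xi_k$, with $w_j\ne0$ and $\epsilon_k>0$, lies in the target and has nonzero gradient there. Hence neither map is onto.

By Lemma 5 we may now assume $\nu=1$. The range of $\mathcal T_s(\Phi\Gamma)$ lies in the range $\mathcal B_0$ of $\mathcal T_s(\Gamma)$. Apply Lemma 2 with $T_0=\mathcal T_s(\Omega)$. If its constant condition fails, (O2) never holds and we take $T=[0]$. Otherwise, let $T(\Phi)$ be the transposed matrix, in real bases, of the restricted map. It has $\dim\mathcal B_0$ columns.

For $s=1$, $\mathcal B_0$ lies in $H^0(\mathcal W(D-1))$, which has dimension $\sigma+rD=\bar\kappa$.

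For $s=2$ and $r=\zeta$, $\mathcal B_0$ lies in $H^0((\mathcal W\mathcal V)(-1))$, where $\mathcal W\mathcal V\subset{\rm Sym}^2\mathcal V$ is generated by products. This bundle is globally generated, and it has the local frame $s^{\mu_j}e_je_k$, $j\le k$. The dimension in question is therefore

$$
\deg(\mathcal W\mathcal V)=(\zeta+1)D-\sum_p\sum_{j\le k}\mu_j(p)=(\zeta+1)D-\sum_{k=1}^\zeta d_k=\kappa .
$$

This completes the proof. ◇

**Proof of Theorem 2.**

*Step 1: reduction to $\zeta_{\mathcal I}+1$ rows.* We find an admissible, completely observable $\Phi_*$ and a real matrix $U$ of FCR, with $\zeta_{\mathcal I}+1$ columns, such that the $\mathcal I$-columns of $\Omega-\Phi_*\Gamma$ have the form $U\Omega_*$.

Since the NDS can be made observable and $D>0$, we have $\zeta<M_v$. In case (a), counting the equations in (2) gives $\zeta\ge M_v-1$. Thus $M_v=\zeta+1$, and we take $U=I$ with any admissible, completely observable $\Phi_*$.

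In case (b), let $\mathcal J$ be the complement of $\mathcal I$. Consider the SCMs whose block $\Phi_{\mathcal{JI}}$ equals $u\phi^T$, the other blocks being free. Admissibility, each test (O1), and (O2) are Zariski open conditions on these parameters; for (O2) this follows from Theorem 1. It suffices to satisfy each condition separately. Admissibility holds at $\Phi=0$.

For $i\in\mathcal I$, the dimension of $\mathcal N_i(p)$ equals the number of internal inputs at every $p$. So the $\mathcal I$-blocks of $X(p)$ and $\Omega$ are square. Since some SCM satisfies Lemma 1, ${\rm col}\{X(p),Y(p)\}$ is of FCR and ${\rm col}\{\Omega,\Gamma\}$ is zero-free. For the same reason, $X_{\mathcal J}(p)$ has at least as many rows as columns, and $\Omega_{\mathcal J}$ has more rows than columns. Lemma 3(i) now gives (O1) for a block diagonal $\Phi$.

For (O2), put $R_{\mathcal I}=\Omega_{\mathcal I}-\Phi_{\mathcal{II}}\Gamma_{\mathcal I}$, and define $R_{\mathcal J}$ likewise. By Lemma 3 we can make $R_{\mathcal J}$ and ${\rm col}\{R_{\mathcal I},-\phi^T\Gamma_{\mathcal I}\}$ zero-free, with $\det R_{\mathcal I}\not\equiv0$. Choose $u$ outside the range of $R_{\mathcal J}(p)$ at each of the finitely many roots of $\det R_{\mathcal I}$. With $\Phi_{\mathcal{IJ}}=0$, the matrix

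$$
\Omega-\Phi\Gamma=\begin{bmatrix}R_{\mathcal I}&0\\-u\phi^T\Gamma_{\mathcal I}&R_{\mathcal J}\end{bmatrix}
$$

is zero-free. A generic real member of the family can therefore serve as $\Phi_*$, with $U={\rm diag}\{I,u\}$.

In both cases consider the affine family

$$
\Phi(\Psi)=\Phi_*+[\,U\Psi\ \ 0\,],
$$

in which only the columns belonging to $\mathcal I$ vary. An admissible member is unobservable whenever $\Omega_*-\Psi\Gamma_{\mathcal I}$ is not zero-free. The matrix $\Omega_*$ is zero-free, and ${\rm col}\{\Omega_*,\Gamma_{\mathcal I}\}$ equals a constant matrix of FCR times ${\rm col}\{\Omega_{\mathcal I},\Gamma_{\mathcal I}\}$.

Some subsystem in $\mathcal I$ with $D_i>0$ is unmeasured. Its block of $\Omega$ has no more rows than columns, and so is not zero-free. Hence its block of $\Gamma$ is nonzero, and $r_{\mathcal I}\ge1$.

From now on we drop the subscript $\mathcal I$ and use Lemma 5 to assume $\nu=1$. Two subsystems still have $D_i>0$, so $D\ge2$. Define

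$$
f(\Psi)=\det\mathcal T_1(\Omega_*-\Psi\Gamma).
$$

Then $f(0)\ne0$, and $f$ vanishes exactly when $\Omega_*-\Psi\Gamma$ is not zero-free.

*Step 2: $f$ has no nontrivial factorization.* Let $\mathcal S_p$ be the column span of ${\rm col}\{\Omega_*,\Gamma\}$ at $p$. The projective spaces of the $\mathcal S_p$ sweep out an irreducible projective variety $\mathcal X$. It is the image of the $\zeta$-dimensional projective bundle of pairs $(p,[\xi])$.

This map is birational onto $\mathcal X$. Indeed, since $\nu=1$, a generic $p$ satisfies $\mathcal S_q\ne\mathcal S_p$ for all $q\ne p$. Also, $\mathcal S_p$ is a direct sum of subsystem spans, at least two of which vary with $p$. So $\mathcal S_p\cap\mathcal S_q$ has codimension at least two in $\mathcal S_p$ for all but finitely many $q$. The union of the intersections over $q\neq p$ thus has dimension at most $\zeta-1$. A generic vector of $\mathcal S_p$ therefore determines $p$, and then $\xi$.

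The hyperplane class pulls back to the tautological class of the projective bundle, whose top self-intersection is $\deg\mathcal V=D$ [14, Ch. 9]. Hence $\mathcal X$ has dimension $\zeta$ and degree $D$.

For such a variety, the matrices $K$ with $\zeta+1$ rows whose kernel meets $\mathcal X$ form the zero set of an irreducible polynomial of degree $D$ in each row of $K$. This is the Chow form [11, Ch. 3]. The polynomial

$$
F(K)=\det\mathcal T_1(K\,{\rm col}\{\Omega_*,\Gamma\})
$$

has the same zero set and the same degree $(\zeta+1)D$. It is therefore irreducible. For $K=[K_1\ K_2]$ with $K_1$ invertible,

$$
F(K)=(\det K_1)^Df(-K_1^{-1}K_2). \tag{a.2}
$$

If $f=f_1f_2$, one factor must give a unit of $\mathbb C[K,1/\det K_1]$. That factor has no zeros, and so is constant.

*Step 3: $\deg f\ge\kappa$.* Let $\omega,\gamma:\mathcal O^{\zeta+1}\to\mathcal V$ be given by the rows of $\Omega_*$ and $\Psi\Gamma$. Then $\omega$ is onto, with kernel $\mathcal L\cong\mathcal O(-D)$, and $\gamma$ takes its values in $\mathcal W$. The preimage $\mathcal U=\omega^{-1}(\bar{\mathcal W})$ is a subbundle of rank $r+1$. With an indeterminate $\tau$, put

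$$
\mathcal M={\rm coker}\big(\tau\omega-\gamma:\ \mathcal U[\tau]\to\bar{\mathcal W}[\tau]\big).
$$

We count the length of $\mathcal M$ first over $\mathbb P$ and then over the $\tau$-line.

Locally, split $\mathcal U=\mathcal L\oplus\bar{\mathcal W}$ so that $\omega$ is the projection, and write $\gamma=(b,A)$. In $\mathcal M$, $\tau$ acts as $A$. By the Cayley–Hamilton theorem, $\mathcal M$ is locally the quotient of $\bar{\mathcal W}$ by the span of $b,Ab,\dots,A^{r-1}b$. Its length at $p$ is the order of vanishing of $w_r$, where

$$
w_k=b\wedge Ab\wedge\dots\wedge A^{k-1}b .
$$

Another splitting replaces $A$ by $A+b\theta$ for a row $\theta$, which leaves $w_r$ unchanged. Thus $w_r$ is a global section of $\mathcal L^{-r}\otimes\det\bar{\mathcal W}$. If it is nonzero, (a.1) gives

$$
{\rm length}\,\mathcal M=rD+\sigma+d_r. \tag{a.3}
$$

Fix $p$, and put $S={\rm diag}\{s^{\mu_j}\}$. Then $b=Sb_0$ and $A=SA_0$, with $b_0$ and $A_0$ regular at $p$. Since the rows of $\Gamma$ generate $\mathcal W$, the values $b_0(p)$ and $A_0(p)$ can be prescribed arbitrarily through $\Psi$. Choose $b_0(p)=e_1$ and $A_0(p)e_j=e_{j+1}$ for $j<r$. We have

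$$
w_k=(\wedge^kS)\big(b_0\wedge(\wedge^{k-1}A_0)w_{k-1}\big).
$$

The matrix $s^{-m_k}\wedge^kS$ is regular at $p$ and fixes $e_1\wedge\dots\wedge e_k$. Induction gives

$$
w_k=s^{m_1+\dots+m_k}\big(e_1\wedge\dots\wedge e_k+O(s)\big).
$$

An upper bound on a vanishing order is an open condition. So for generic $\Psi$ we have $w_r\neq0$, and $\mathcal M$ has length at most $\sum_km_k(p)$ at each of the finitely many points where $\mathcal W\ne\bar{\mathcal W}$.

For generic $\Psi$, the map $\gamma:\mathcal U\to\mathcal W$ is also onto everywhere. Indeed, rank deficiency of an $r\times(r+1)$ matrix has codimension two, while $\mathbb P$ has dimension one. Thus $\mathcal M/\tau\mathcal M$ is supported where $\mathcal W\ne\bar{\mathcal W}$. The part of $\mathcal M$ on which $\tau$ is nilpotent therefore has length at most $\sum_{k=1}^rd_k$. By (a.3),

$$
{\rm length}\,\mathcal M[\tau^{-1}]\ge\kappa. \tag{a.4}
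$$

After $\tau$ is inverted, $\tau\omega-\gamma$ induces an isomorphism from $\mathcal O^{\zeta+1}/\mathcal U$ to $\mathcal V/\bar{\mathcal W}$. So $\mathcal M[\tau^{-1}]$ is also the cokernel of

$$
\tau\omega-\gamma:\ \mathcal O^{\zeta+1}[\tau^{\pm1}]\to\mathcal V[\tau^{\pm1}].
$$

The image of this map, twisted by $D-1$, has no $H^1$. Taking global sections shows that the cokernel of $\mathcal T_1(\tau\Omega_*-\Psi\Gamma)$ over $\mathbb C[\tau^{\pm1}]$ maps onto $H^0(\mathcal M[\tau^{-1}](D-1))$.

The dimension of that cokernel is the number of nonzero roots, with multiplicity, of the determinant $\tau^{(\zeta+1)D}f(\Psi/\tau)$. This number is the degree of $t\mapsto f(t\Psi)$. Hence (a.4) gives $\deg f\ge\kappa$.

*Step 4: real and admissible points.* By Steps 2 and 3, $\mathcal Z=\{f=0\}$ is an irreducible hypersurface. If $(\Omega_*-\Psi\Gamma)(p)\xi=0$ with $\xi\ne0$, then $\Gamma(p)\xi\ne0$, because $\Omega_*$ is zero-free. So $\mathcal Z$ is the image of the rational map

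$$
(\alpha,\beta,\xi,a,\Psi_0)\mapsto\Psi_0+\frac{(\Omega_*-\Psi_0\Gamma)(\alpha,\beta)\,\xi\,a^T}{a^T\Gamma(\alpha,\beta)\xi},\qquad(\alpha,\beta)\ne0 .
$$

This map has real coefficients, so the real points of $\mathcal Z$ are Zariski dense in it.

Choose a real $\lambda_*$ at which $\Theta$ is invertible for $\Phi_*$. A real $\Phi(\Psi)$ is admissible if $\det(I-\Phi(\Psi)A_{zv})$ and $\det\Theta(\lambda_*)$ are nonzero. Each of these determinants is a nonzero constant times $\det(I_{\zeta+1}-\Psi B)$ for some constant matrix $B$.

Suppose that one of them vanishes on $\mathcal Z$. By (a.2), $F$ then divides $\det K_1\cdot\det(K_1+K_2B)$. This is impossible, since $F$ is irreducible of degree $(\zeta+1)D>\zeta+1$.

The admissible real points are therefore dense in $\mathcal Z$, and they are unobservable by Step 1. Lemma 4 gives a nonzero multiple of $f$ of degree at most $c(\Sigma)$. Hence $c(\Sigma)\ge\deg f$, and Step 3 completes the proof. ◇

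**Proof of Theorem 4.** Fix the sub- and superdiagonal entries of $\Phi$ to 1 and its middle diagonal entry to 0. Let $J(a)$ and $J(b)$ be the two $k\times k$ Jacobi blocks, with free diagonals $a$ and $b$. All these SCMs are admissible. An eigenvector of a Jacobi block has nonzero end components. Hence $\Phi$ has an eigenvector vanishing at the middle node exactly when $J(a)$ and $J(b)$ share an eigenvalue.

Write $\chi(\lambda;a)=\det(\lambda I-J(a))$. By the three-term recurrence, $\chi(\lambda;a)$ and $\chi(\lambda;a_2,\dots,a_k)$ have no common root. So the equation $\chi(\lambda;a)=0$ expresses $a_1$ as a real rational function of $\lambda,a_2,\dots,a_k$. The same holds for $b_1$. The Zariski closure $\mathcal Z$ of the real unobservable pairs is therefore irreducible. By Lemma 4, a criterion of order $c$ gives a nonzero polynomial $m(a,b)$ of degree at most $c$ that vanishes on $\mathcal Z$.

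The $k^2$ differences between an eigenvalue of $J(b)$ and one of $J(a)$ are distinct on a nonempty real open set. For example, this holds near $a_i=Li$, $b_j=Lkj$ for large $L$. Choose $(a,b)$ in that set with $m(a,b)\ne0$. The nonzero polynomial $t\mapsto m(a+t\mathbf 1,b)$ vanishes at all $k^2$ differences. Hence $c\ge k^2$. ◇

## References

[1] T. Zhou, "Regularity/controllability/observability of an NDS with descriptor form subsystems and generalized LFTs," arXiv:1903.06018.

[2] T. Zhou, "On the controllability and observability of networked dynamic systems," *Automatica*, vol. 52, 2015.

[3] T. Zhou and Y. Zhou, "Affine dependence of network observability/controllability on its subsystem parameters and connections," arXiv:1902.04440.

[4] Y. Zhang and T. Zhou, "Structural controllability of a networked dynamic system with LFT parameterized subsystems," arXiv:1806.03479.

[5] P. A. Fuhrmann and U. Helmke, *The Mathematics of Networks of Linear Systems*, Springer, 2015.

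[6] S. Hara, T. Hayakawa and H. Sugata, "LTI systems with generalized frequency variables: A unified framework for homogeneous multi-agent dynamical systems," *SICE J. Control Meas. Syst. Integr.*, vol. 2, 2009.

[7] R. R. Bitmead, S.-Y. Kung, B. D. O. Anderson and T. Kailath, "Greatest common divisors via generalized Sylvester and Bezout matrices," *IEEE Trans. Automat. Control*, vol. 23, 1978.

[8] B. Sturmfels and A. Zelevinsky, "Multigraded resultants of Sylvester type," *J. Algebra*, vol. 163, 1994.

[9] D. Eisenbud and F.-O. Schreyer, with an appendix by J. Weyman, "Resultants and Chow forms via exterior syzygies," *J. Amer. Math. Soc.*, vol. 16, 2003.

[10] L. Busé, "Determinantal resultant," arXiv:math/0209404.

[11] I. M. Gelfand, M. M. Kapranov and A. V. Zelevinsky, *Discriminants, Resultants, and Multidimensional Determinants*, Birkhäuser, 1994.

[12] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, 1975.

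[13] R. Hartshorne, *Algebraic Geometry*, Springer, 1977.

[14] D. Eisenbud and J. Harris, *3264 and All That*, Cambridge University Press, 2016.
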